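\documentclass[aps,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Sine}{\mathrm{Sine}_1}

\begin{document}

\title{Microscopic spectral collapse and a localization transition\\in Wigner matrices with power-law variance profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the local eigenvalue statistics of real symmetric Wigner matrices with sub-Gaussian entries and variance profile $(ij)^{-\alpha}$. There is a sharp transition at rank $k_c\asymp N^{(1-\alpha)/(2-\alpha)}$ for $0<\alpha<1$, and at $k_c\asymp\log N$ for $\alpha=1$. An eigenvalue of rank $k\ll k_c$ fluctuates like a single diagonal entry and half of its eigenvector sits on one site, so the edge fluctuations are not universal. At ranks of order $k_c$ the local spectra collapse onto a one-parameter family of point processes, and a change of matrix size changes only the parameter. At energies smaller than the critical one by any diverging factor, the statistics are those of the Gaussian orthogonal ensemble (GOE) and all eigenvector components tend to zero. For $\alpha>1$ the infinite matrix is a compact operator, and we prove that the unfolded spectrum of a single realization has GOE statistics almost surely. The proofs use an exact site-by-site decimation, a local law with no dependence on the dimension, and the loop-equation criterion of Bourgade and Huang.
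\end{abstract}

\maketitle

\section{Introduction}

The eigenvalues of an interaction matrix are a standard summary of a large heterogeneous system, and they often have to be compared across system sizes $N$. Fleig~\cite{Fleig} proposed a renormalization group (RG) for this purpose: discard the variables of smallest variance and let the normalization run with $N$. For the Wigner ensemble with variances $(ij)^{-\alpha}$ this collapses the smoothed eigenvalue densities and singles out $\alpha=1/2$ as marginal. Numerical evidence in~\cite{Fleig} hints that both bulk and edges are insensitive to the entry law. The extent of this universality, and control near the edges and near marginality, are left open. Stability thresholds and relaxation times depend on individual eigenvalues. What does the spectrum look like at that resolution, and does it still collapse?

Random matrix theory (RMT) answers neighbouring questions. Bulk universality is known for bounded variance profiles~\cite{AEK}, for low-rank profiles of Chung--Lu type~\cite{AdlamChe}, and for deformed Wigner matrices~\cite{LSSY,LSY}. For a Wigner matrix added to a much larger deterministic matrix, eigenvector profiles were found in~\cite{vSW,Benigni}, and local laws, eigenstate thermalization and mobility edges were recently obtained in great generality in~\cite{CEH}. These estimates hold up to powers $N^\epsilon$. In heterogeneous graphs the largest degrees produce eigenvalues near their square roots~\cite{CLV} and semilocalized eigenvectors~\cite{BK}. Outliers of finite-rank deformations can have non-universal fluctuations~\cite{CDF}. The power-law ensemble has a growing number of outliers that merge into the bulk without a gap, and to our knowledge its local statistics along this passage were not known.

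We show that they are governed by one running coupling, the ratio of a matrix entry to the local level spacing. At weak coupling an eigenvalue copies one matrix entry. At coupling of order one the limit is the spectrum of an equally spaced diagonal plus an infinite Wigner matrix. This is an infinite-bandwidth version of Wigner's bordered matrices~\cite{Wigner}; its complex Gaussian analogue was solved by Johansson~\cite{Johansson}. As soon as the coupling diverges, however slowly, the statistics are GOE. For this microscopic flow the marginal exponent is $\alpha=1$.

Two tools make the threshold sharp. The first integrates out one site at a time and turns the inverse matrix into a martingale, up to summable errors. The second is a local law whose only large parameter is the coupling. To identify the GOE limit we use the criterion of Bourgade and Huang~\cite{BH}. Feeding it with a weak form of quantum unique ergodicity (QUE) follows~\cite{BH,GHW}, and obtaining weak QUE from an expectation bound follows~\cite{YY,GHW}. Using QUE to pass between two spectral problems goes back to~\cite{BEYY}. We state the results in the main text and give full proofs in the appendices.

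\section{The power-law Wigner ensemble}

\subsection{Ensemble definition}

Let $\xi=(\xi_{ij})_{i,j\in\mathbb Z}$ be a real symmetric array of centered sub-Gaussian variables, independent up to symmetry. The off-diagonal entries have a common law of variance $1$, and the diagonal entries a common law of variance $2$. For $\alpha>0$ put
\begin{align}
w_j=j^{-\alpha},\qquad a_j=j^{\alpha},\qquad H_N=\sum_{j=1}^Nw_j,\qquad X_N=A^{-1/2}WA^{-1/2},
\end{align}
where $W=(\xi_{ij})_{1\le i,j\le N}$ and $A=\diag(a_1,\dots,a_N)$. This is the ensemble of~\cite{Fleig} in raw units, $\sigma^2=\gamma=1$. All sizes are built from the same array, so decimating $X_N$ gives a smaller member of the family.

We write $\lambda_1\ge\dots\ge\lambda_N$ for the eigenvalues and $\psi_1,\dots,\psi_N$ for unit eigenvectors. We treat energies $E\ge0$; negative energies follow by replacing $\xi$ with $-\xi$. If $n_+$ denotes the number of positive eigenvalues, Sylvester's law of inertia gives
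\begin{align}\label{eq:inertia}
\#\{i:\lambda_i>E\}=n_+(W-EA).
\end{align}

\subsection{RMT definitions}

We write $\|\cdot\|$, $\|\cdot\|_\HS$ and $\|\cdot\|_p$ for the operator, Hilbert--Schmidt and $L^p(\mathbb P)$ norms. A scalar added to a matrix stands for a multiple of the identity. Constants in $\lesssim$ and $\asymp$ may depend on $\alpha$ and the entry laws, but never on $N$.

Let $\Sine$ be the bulk point process of the GOE, normalized to intensity $1/\pi$. The symbol $\Rightarrow$ means convergence in law for the vague topology. For a function $s$ and non-real $z_0,\dots,z_p$ define
\begin{align}
\mathcal P[s]=\big(s'(z_0)+s(z_0)^2+1\big)\prod_{l=1}^ps(z_l)
+2\sum_{l=1}^p\partial_{z_l}\Big(\frac{s(z_0)-s(z_l)}{z_0-z_l}\Big)\prod_{1\le l'\le p,\ l'\ne l}s(z_{l'}).
\end{align}
We use the following special case of~\cite[Theorem 1.9]{BH}.

\medskip
\noindent\textbf{Loop criterion.} \emph{Let $s_n(z)=c_n+\sum_i(x_{n,i}-z)^{-1}$ be random finite sums, with $c_n,x_{n,i}$ real, such that $s_n(z)$ has all moments for non-real $z$. If for every $p\ge0$ we have $\E\,\mathcal P[s_n]\to0$, uniformly on compact sets of non-real arguments, then $\sum_i\delta_{x_{n,i}}\Rightarrow\Sine$.}

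\subsection{Fixed-point equation}

Without its local term, the self-consistent equation of~\cite{Fleig} at a real energy reads
\begin{align}\label{eq:fp}
\omega=\sum_{j=1}^Nm_j,\qquad m_j=-\frac1{Ea_j+\omega},
\end{align}
where $-\omega$ is the variance-weighted mean field. It has at most one solution with $\Gamma:=\Im\omega>0$. Indeed, for $E>0$ it is a polynomial equation of degree $N+1$ with at least $N-1$ real roots, and for $E=0$ it is $\omega^2=-N$. For such a solution put $\mu_j=|m_j|$. Then
\begin{align}\label{eq:mu}
\sum_j\mu_j^2=1,\qquad \mu_j\le1/\Gamma,\qquad \Im m_j=\Gamma\mu_j^2 .
\end{align}
For a diagonal matrix $C$ let $\langle C\rangle=\sum_jC_{jj}\mu_j^2$, and put $\bar a=\langle A\rangle$. The predicted number of levels per unit energy is
\begin{align}
\varrho=\frac1\pi\sum_ja_j\Im m_j=\frac{\Gamma\bar a}{\pi}.
\end{align}

\section{Renormalization group analysis of the local spectrum}

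\subsection{Running coupling and microscopic collapse}

For $0<\alpha\le1$ and a rank $k$ define
\begin{align}
t(k,N)=\frac{k^{1-\alpha/2}}{\alpha\sqrt{H_N}},\qquad
E_k=\Big(w_k\sum_{j\le N,\ j\ne k}\frac1{a_j-a_k}\Big)^{1/2}.
\end{align}
While $t(k,N)$ stays bounded, the sum is positive for large $N$ and $E_k\sim\sqrt{w_kH_N}$ (Appendix~\ref{app:top}). The coupling $t$ compares the shift $w_k/2$ caused by one entry with the spacing $\alpha E_k/2k$. It is of order one at the rank and energy
\begin{align}
k_c=H_N^{1/(2-\alpha)},\qquad E_c=H_N^{(1-\alpha)/(2-\alpha)}.
\end{align}
For $\alpha>1$ we set $E_c=1$.

The critical process comes from the bordered matrices
\begin{align}
\mathcal B_R=\big(-i\,\delta_{ij}+t\,\xi_{ij}\big)_{|i|,|j|\le R},
\end{align}
with eigenvalues $b^R_{-R}\ge\dots\ge b^R_R$. Let $(\tau_k\xi)_{ij}=\xi_{k+i,k+j}$.

\begin{proposition}\label{prop:border}
For $t>0$ and $i\in\mathbb Z$, $b_i^R$ converges in probability as $R\to\infty$ to a finite limit $b_i(t;\xi)$. Moreover $b_{i+1}(t;\xi)=b_i(t;\tau_1\xi)-1$ almost surely, and $b_0(t;\xi)/t\to\xi_{00}$ in probability as $t\to0$.
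\end{proposition}

\begin{theorem}[Weak and critical coupling]\label{thm:top}
Let $0<\alpha\le1$, $N\to\infty$ and $k=k(N)$. The following limits hold in probability.

(a) If $t(k,N)\to0$, that is $k=o(k_c)$, then
\begin{align}
2a_k(\lambda_k-E_k)-\xi_{kk}\to0,\qquad \psi_k(k)^2\to\tfrac12 .
\end{align}

(b) If $t(k,N)\to t\in(0,\infty)$, then for every fixed $i\in\mathbb Z$
\begin{align}
2t\,a_k(\lambda_{k+i}-E_k)-b_i(t;\tau_k\xi)\to0 .
\end{align}
\end{theorem}

\begin{theorem}[Strong coupling]\label{thm:sine}
Let $\alpha>0$, $N\to\infty$, and let $E=E(N)\ge0$ satisfy $E/E_c\to0$. Then Eq.~\eqref{eq:fp} has a solution with $\Gamma>0$ for large $N$, and
\begin{align}
\sum_i\delta_{\pi\varrho(\lambda_i-E)}\Rightarrow\Sine .
\end{align}
For every fixed $x_0$, the maximum of $|\psi_i(j)|$ over all $j$ and all $i$ with $\pi\varrho|\lambda_i-E|\le x_0$ tends to zero in probability.
\end{theorem}

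The condition $E/E_c\to0$ is sharp. In Theorem~\ref{thm:top}(b) we have $E_k/E_c\to(\alpha t)^{-\alpha/(2-\alpha)}$, which can be any positive number. The sequence $b_i+i$ is stationary, so the number of points $b_i$ in $[0,n]$, minus $n$, is tight. For $\Sine$ the number fluctuations diverge~\cite{CL}. Hence the critical process is never a dilation of $\Sine$. By Proposition~\ref{prop:border}, two different diagonal laws give different critical processes for all small $t$.

For $0<\alpha\le1$, Theorem~\ref{thm:top}(a) gives the spectral edge as
\begin{align}\label{eq:edge}
\lambda_1=\Big(\sum_{j=2}^N\frac1{j^\alpha-1}\Big)^{1/2}+\frac{\xi_{11}}2+o(1).
\end{align}
Its leading order is universal, but its fluctuation has the law of $\xi_{11}/2$. For sign entries the limit law has two atoms.

\subsection{Exact decimation procedure}

A site can be integrated out by a Schur complement instead of being discarded. If its diagonal entry is effectively $d$, this shifts the remaining matrix by $-1/d$ on average. The sum of these shifts is large, and we cancel it by a counterterm. The next lemma shows that the remaining effect is controlled by $\sum|d|^{-2}$, however many sites there are.

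\begin{lemma}\label{lem:dec}
Let $Q_0$ be a deterministic invertible complex symmetric matrix on a finite, possibly empty, set $I\subset\mathbb Z$. Suppose $\|Q_0^{-1}\|_\HS+|\Tr Q_0^{-1}|\le\Lambda$ with $\Lambda\ge1$. Give further sites $j_1,j_2,\dots$ nonzero complex values $d_1,d_2,\dots$, and put
\begin{align*}
c_n=\sum_{l\le n}d_l^{-1},\qquad\theta=\sum_l|d_l|^{-2}.
\end{align*}
Let $Q_n$ be the matrix on $I\cup\{j_1,\dots,j_n\}$ obtained from $\big(Q_0\oplus\diag(d_1,\dots,d_n)\big)+c_n$ by adding $\xi_{ij}$ at all positions outside $I\times I$. For $0<\varepsilon\le1$, outside an event of probability $O(\Lambda^4\theta/\varepsilon^2)$, every $Q_n$ is invertible and
\begin{align}\label{eq:dec}
\|Q_n^{-1}-Q_0^{-1}\oplus0\|_\HS+|\Tr Q_n^{-1}-c_n-\Tr Q_0^{-1}|\le\varepsilon .
\end{align}
If $Q_0$ and the $d_l$ are real, then also $n_+(Q_n)=n_+(Q_0)+\#\{l\le n:d_l>0\}$.
\end{lemma}

We prove the lemma in Appendix~\ref{app:dec}, and deduce Proposition~\ref{prop:border} and Theorem~\ref{thm:top} in Appendix~\ref{app:top}. Theorem~\ref{thm:sine} is proved in Appendices~\ref{app:fp}--\ref{app:transfer}.

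\subsection{Beta function and RG regimes}

Theorem~\ref{thm:top} holds in probability, so it applies jointly to finitely many sizes of one realization. Near a critical rank $k$, the matrices $X_N$ and $X_{\lfloor N/b\rfloor}$, with $b>1$ fixed, are described by the same array $\tau_k\xi$, at couplings $t$ and $b^{(1-\alpha)/2}t$. The microscopic Beta function at fixed rank is
\begin{align}
\beta:=\frac{d\log t}{d\log N}\sim
\begin{cases}-(1-\alpha)/2,&0<\alpha<1,\\ -1/(2\log N),&\alpha=1.\end{cases}
\end{align}
There are three regimes.

\emph{Relevant} ($0<\alpha<1$): The coupling grows under decimation. As $N$ increases, the non-universal region extends to rank $k_c\asymp N^{(1-\alpha)/(2-\alpha)}$. The form of the limits does not change at $\alpha=1/2$.

\emph{Marginal} ($\alpha=1$): Here $k_c\sim\log N$, and $t(k,N)\sim1/E_k$ in the critical window. At a fixed raw energy the coupling does not run, so the processes $b(t)$ form a line of fixed points.

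\emph{Saturating} ($\alpha>1$): The sum $H_N$ converges and the flow stops. Only boundedly many eigenvalues stay above a fixed $E>0$, and Theorem~\ref{thm:sine} gives GOE statistics along every sequence $E\to0$.

\section{The infinite ensemble}

For $\alpha>1$ the matrix $X_\infty=(\sqrt{w_iw_j}\,\xi_{ij})_{i,j\ge1}$ is almost surely a Hilbert--Schmidt operator, and $X_N\to X_\infty$ in norm. Its eigenvalues are the limits, in raw units, of the non-self-averaging outliers noted in~\cite{Fleig}. Each of them is random, but their local statistics self-average along the spectrum. Define the unfolding map
\begin{align}
\mathcal N(E)=\frac{2\alpha-1}{2\pi}\,\sin\frac{\pi}{2\alpha-1}\,
\Big(\frac{\pi/\alpha}{\sin(\pi/\alpha)}\Big)^{\frac{2\alpha}{2\alpha-1}}E^{-\frac2{2\alpha-1}} .
\end{align}

\begin{theorem}\label{thm:as}
Let $\alpha>1$ and let $\lambda_i$ be the positive eigenvalues of $X_\infty$. For almost every realization of $\xi$ the following holds. If $y$ is uniformly distributed on $[0,T]$, then
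\begin{align}
\sum_i\delta_{\pi(\mathcal N(\lambda_i)-y)}\Rightarrow\Sine\qquad\text{as }T\to\infty .
\end{align}
\end{theorem}

The only randomness in this limit is the choice of $y$. The proof is in Appendix~\ref{app:as}.

\section{Discussion}

Spectral collapse in the power-law Wigner ensemble extends to single eigenvalues, but it needs a different scaling variable from the density. For $0<\alpha<1$ the normalization of~\cite{Fleig} is $\gamma(N)\asymp N^{1-2\alpha}$. In those collapsed units the transition lies at an energy of order $N^{\alpha/(4-2\alpha)}$, and by Eq.~\eqref{eq:edge} the edge lies at order $N^{\alpha/2}$. An edge threshold therefore cannot be carried unchanged from one size to another in these units. The quantity to hold fixed is $t(k,N)$.

The results also locate the limits of entry-law universality. Within the sub-Gaussian class, local statistics are universal for $E\ll E_c$. For $\alpha\le1$ they depend on the entry law at ranks $k\ll k_c$, and in the critical window at least for small $t$.

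We have not treated heavy tails or the Wishart ensemble of~\cite{Fleig}. The proof of Theorem~\ref{thm:top} uses only four moments, whereas Theorems~\ref{thm:sine} and~\ref{thm:as} use the sub-Gaussian assumption. We also do not have a closed formula for the real symmetric critical process.

\appendix

\section{Derivation of the decimation lemma}\label{app:dec}

We may assume that $\Lambda^4\theta/\varepsilon^2$ is small. Then $|d_l|\ge100\Lambda^2$ for all $l$, and $\sqrt\theta\le\varepsilon/4$.

Suppose that Eq.~\eqref{eq:dec} holds at step $n$, and condition on $Q_n$. Put $P=Q_n^{-1}$ and $d=d_{n+1}$, so that $\|P\|_\HS+|\Tr P-c_n|\le2\Lambda$. In trace norm,
\begin{align*}
\widetilde P:=(Q_n+1/d)^{-1}=P-P^2/d+O(\Lambda^3/|d|^2).
\end{align*}
Let $\mathbf x$ be the new column of $\xi$ and $\xi_0$ the new diagonal entry. Block inversion gives
\begin{align*}
Q_{n+1}^{-1}=\widetilde P\oplus0+\frac{\mathbf y\mathbf y^T}{p},\qquad
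\mathbf y=(\widetilde P\mathbf x,-1),\qquad p=d+c_{n+1}+\xi_0-\mathbf x^T\widetilde P\mathbf x .
\end{align*}
The quadratic form has mean $\Tr\widetilde P=c_{n+1}+O(\Lambda)$ and variance $O(\Lambda^2)$. Hence $\E|p-d|^2\lesssim\Lambda^2$. Call the step bad if $|p-d|>|d|/2$. This has probability $O(\Lambda^2/|d|^2)$.

We also have $\E\mathbf y\mathbf y^T=\widetilde P^2\oplus1$ and $\E|\mathbf y|^4\lesssim\Lambda^4$. On a good step, therefore,
\begin{align}\label{eq:incr}
Q_{n+1}^{-1}-P\oplus0=0\oplus d^{-1}+d^{-1}\big(\mathbf y\mathbf y^T-\E\mathbf y\mathbf y^T\big)+\mathcal R,
\end{align}
where $\mathcal R=(\widetilde P-P+\widetilde P^2/d)\oplus0+(p^{-1}-d^{-1})\mathbf y\mathbf y^T$. By Cauchy--Schwarz, the expected trace norm of $\mathcal R$ on good steps is $O(\Lambda^3/|d|^2)$.

Stop at the first bad step or the first failure of Eq.~\eqref{eq:dec}, and sum Eq.~\eqref{eq:incr}. The first terms add up to a diagonal matrix of trace $c_n$ and Hilbert--Schmidt norm at most $\sqrt\theta$. The second terms form a martingale whose Hilbert--Schmidt norm and trace have second moments $O(\Lambda^4\theta)$. The remainders have total expected trace norm $O(\Lambda^3\theta)$. Doob's and Markov's inequalities bound the probability of ever stopping by $O(\Lambda^4\theta/\varepsilon^2)$.

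In the real case, adding $1/d$ to $Q_n$ preserves $n_+$ because $\|P\|<|d|$. The new site raises $n_+$ by one exactly when $p>0$, and on a good step $p$ has the sign of $d$. \qed

\section{Weak and critical coupling}\label{app:top}

\subsection{The counterterm}

Let $0<\alpha\le1$ and let $t(k,N)$ be bounded. Then $k=o(N)$ and $k^{1-\alpha}\log(2k)=o(H_N)$. For $j\le2k$ we have $|a_j-a_k|\asymp|j-k|k^{\alpha-1}$. For $j>2k$ we have $(a_j-a_k)^{-1}=w_j+O(a_kw_j^2)$. For every fixed $K$,
\begin{align*}
a_k\sum_{j>2k}w_j^2\le\sum_{j\le Kk}w_j+K^{-\alpha}H_N,
\end{align*}
so the left side is $o(H_N)$. It follows that, for $R\ge0$,
\begin{align}\label{eq:prelim}
a_kE_k^2\sim H_N,\qquad E_k^{-2}\sum_{|j-k|>R}(a_j-a_k)^{-2}\lesssim\frac{t(k,N)^2}{R+1}+o(1).
\end{align}
For bounded $x\in\mathbb C$ put $E=E_k+xw_k/2$ and $d_j=-E(a_j-a_k)$. By the definition of $E_k$, $\sum_{j\ne k}d_j^{-1}=-a_kE_k^2/E$. Since $a_k(E-E_k^2/E)=x+o(1)$,
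\begin{align}\label{eq:pencil}
W-EA=W+\diag(d_j)+\sum_{j\ne k}d_j^{-1}-x+o(1),
\end{align}
where $o(1)$ is a deterministic scalar. We shall apply Lemma~\ref{lem:dec} with $d_j-x$ in place of $d_j$, which changes the counterterm by $O(\theta)$. The lemma bounds the norm of the inverse by $2\Lambda$. For bounded $\Lambda$, a perturbation of vanishing norm therefore changes neither $n_+$ nor the limit of the inverse.

\subsection{Proof of Theorem~\ref{thm:top}(a)}

Condition on $\xi_{kk}$ and take $I=\{k\}$, $Q_0=\xi_{kk}-x$, with $x\ne\xi_{kk}$. By Eq.~\eqref{eq:prelim}, $\theta\to0$. For real $x$ we obtain, with probability tending to one,
\begin{align*}
n_+(W-EA)=k-1+\mathbf 1\{\xi_{kk}>x\}.
\end{align*}
By Eq.~\eqref{eq:inertia}, the points $x_i=2a_k(\lambda_i-E_k)$ satisfy $x_k-\xi_{kk}\to0$, and all other $x_i$ leave every bounded set. For non-real $x$, Eq.~\eqref{eq:dec} gives
\begin{align*}
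\sum_i\frac{2\psi_i(k)^2}{x_i-x}=\big((W-EA)^{-1}\big)_{kk}=\frac1{\xi_{kk}-x}+o(1)
\end{align*}
in probability. Convergence of Stieltjes transforms implies vague convergence of the measures. Hence $2\psi_k(k)^2\to1$. \qed

\subsection{Proof of Proposition~\ref{prop:border} and Theorem~\ref{thm:top}(b)}

Fix $t>0$. Let $x$ be uniform on a bounded interval and independent of $\xi$.

\emph{Tightness.} Apply Lemma~\ref{lem:dec} with $I=\emptyset$, $\varepsilon=1$ and $d_j=-(j+\ii T)/t$ for $|j|\le R$, where $T$ is large. Then $\theta\lesssim t^2/T$. The counterterm is purely imaginary and $O(t)$, so the final matrix is $(\mathcal B_R-\ii T')/t$ with $T'=T+O(t^2)$. With probability $1-O(t^2/T)$, its inverse has Hilbert--Schmidt norm and trace bounded uniformly in $R$.

The number of eigenvalues of $\mathcal B_R$ in a bounded interval is therefore tight. So is the reciprocal of the distance from $x$ to the spectrum. By the resolvent identity, the Hilbert--Schmidt norm and the trace of $(\mathcal B_R-x)^{-1}$ are tight, uniformly in $R$.

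\emph{Comparison.} Call a sequence of real matrices, indexed by intervals $I_n$ exhausting $\mathbb Z$, \emph{admissible} if it has the form
\begin{align*}
V_n(x)=(\xi_{ij})_{i,j\in I_n}+\diag(d_j)+\sum_{j\ne0}d_j^{-1}-x/t+o(1).
\end{align*}
Here the deterministic numbers $d_j=d_j(n,x)$ must satisfy $d_0=0$, $jd_j<0$ for $j\ne0$, $d_j\to-j/t$ for each $j$, and $\lim_R\limsup_n\sum_{|j|>R}d_j^{-2}=0$. Define
\begin{align*}
\nu_n(x)=n_+(V_n(x))-\#\{j\in I_n:j\le0\}.
\end{align*}
The sequence $(\mathcal B_R-x)/t$ is admissible. Its counting function $\nu^R$ satisfies $\nu^R(x)\ge i$ exactly when $b_i^R>x$.

We claim that every admissible sequence obeys
\begin{align}\label{eq:compare}
\lim_{R\to\infty}\limsup_{n\to\infty}\mathbb P\big(\nu_n(x)\ne\nu^R(x)\big)=0 .
\end{align}
Condition on $x$ and $\mathcal B_R$. Apply Lemma~\ref{lem:dec} with $Q_0=(\mathcal B_R-x)/t$ and the values $d_j-x/t$ for $|j|>R$. In the iterated limit, $\Lambda$ is tight, $\theta\to0$, and these values have the signs of the $d_j$. The final matrix differs from $V_n(x)$ in norm by at most
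\begin{align*}
\max_{|j|\le R}|d_j+j/t|+\Big|\sum_{0<|j|\le R}d_j^{-1}\Big|+O(\theta)+o(1),
\end{align*}
which also tends to zero. This proves Eq.~\eqref{eq:compare}.

\emph{The limit.} By Eq.~\eqref{eq:compare}, $\nu^R$ is Cauchy in $\mathbb P\otimes dx$ measure on bounded intervals. Its limit $\nu(x;\xi)$ is integer valued and nonincreasing, and every admissible sequence has this limit. Using the bordered matrices on $[-R+1,R+1]$ gives $\nu(x;\xi)=\nu(x+1;\tau_1\xi)+1$. Hence $\nu(x)\to\mp\infty$ as $x\to\pm\infty$, and
\begin{align*}
b_i=\operatorname{ess\,sup}\{x:\nu(x)\ge i\}
\end{align*}
is finite and obeys the shift relation. For monotone integer-valued functions, convergence in measure implies convergence of these jump points. Thus $b_i^R\to b_i$.

For the limit $t\to0$, repeat the proof of part (a) with $I=\{0\}$ and the values $-j/t-x$. Both $\theta$ and the counterterm are $O(t^2)$, uniformly in $R$. This gives $b_0/t\to\xi_{00}$ and proves the proposition.

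Finally let $t(k,N)\to t$, so that $k\to\infty$. Shift the indices by $k$ and replace $x$ by $x/t$ in Eq.~\eqref{eq:pencil}. By Eq.~\eqref{eq:prelim} the resulting matrices are admissible for the array $\tau_k\xi$, which has the law of $\xi$. By Eq.~\eqref{eq:inertia}, their counting function is at least $i$ exactly when $2ta_k(\lambda_{k+i}-E_k)>x$. Theorem~\ref{thm:top}(b) follows from Eq.~\eqref{eq:compare}. \qed

\section{Solution of the fixed-point equation}\label{app:fp}

\begin{lemma}\label{lem:fp}
Under the assumptions of Theorem~\ref{thm:sine}, Eq.~\eqref{eq:fp} has a solution with $\Gamma\to\infty$. Let $k$ be the largest $j\le N$ with $Ea_j\le|\omega|$, and put $h_k=kw_k+\sum_{k<j\le N}w_j$. Then $k\to\infty$ and
\begin{align}\label{eq:reg}
\Gamma\asymp k/|\omega|,\qquad\Gamma^2\sum_j\mu_j^4\gtrsim1,\qquad\bar a\asymp a_k .
\end{align}
If $k<N$, then $|\omega|\asymp Ea_k$ and $E^2a_k\asymp h_k$.
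\end{lemma}

\begin{proof}
For $\eta>0$, Pastur's equation $\omega=\ii\eta+\sum_jm_j$ has a solution in the upper half-plane~\cite{Pastur}. Its imaginary part gives $\sum\mu_j^2<1$, and then $|\omega|\le\eta+\sqrt N$. A limit point as $\eta\to0$ solves Eq.~\eqref{eq:fp} with $\Gamma\ge0$ and $\sum\mu_j^2\le1$. Clearly $r:=|\omega|>0$. Put $k=1$ provisionally if $r<E$, and let $\hat t=k/r$.

\emph{Step 1: $k$ and $\hat t$ diverge.} If $k=N$, this follows from $r\le\sqrt N$. Let $k<N$, so that $r\lesssim Ea_k$. Then $\sum_{j\le k}\mu_j^2\le1$ gives $\sqrt k\lesssim Ea_k$. For a large constant $K_0$ and $j>K_0k$ we have $-\Re m_j\asymp\mu_j\asymp w_j/E$, while $\sum_{j\le K_0k}\mu_j\lesssim\sqrt k$. Equation~\eqref{eq:fp} yields
\begin{align}\label{eq:r}
r+\sqrt k\asymp\sqrt k+E^{-1}\sum_{j>K_0k}w_j .
\end{align}
Thus $h_k\lesssim E^2a_k$. If $k$ stayed bounded, this would give $E^2\gtrsim H_N\ge E_c^2$, so $k\to\infty$. Now $Ea_k\le r$, and Eq.~\eqref{eq:r} gives $E^2a_k\lesssim E\sqrt k+h_k$, hence $E^2a_k\asymp h_k$. Consequently $\hat t\asymp(E_c/E)^{(2-\alpha)/\alpha}$ for $\alpha\le1$, and $\hat t\asymp\sqrt k$ for $\alpha>1$. Both diverge.

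\emph{Step 2: lower bound on $\Gamma$.} Write $\omega=-x+\ii\Gamma$, and let $\Gamma'$ be the distance from $-\omega$ to $[0,Ea_N]$. Dividing Eq.~\eqref{eq:fp} by $\omega$ shows that $\Re[\omega(Ea_j+\omega)]<0$ for some $j$, that is, $\Gamma^2>x(x-Ea_j)$. Hence $\Gamma\le\Gamma'\le\sqrt2\,\Gamma$.

There are $\gtrsim1+\hat t\Gamma$ indices $j\asymp k$ with
\begin{align}\label{eq:res}
|Ea_j+\omega|\lesssim\Gamma+1/\hat t .
\end{align}
To see this, note that $\hat t\Gamma\le k$. If $\Gamma'\ge r/2$, take all $j\in[k/2,k]$. Otherwise the point of $[0,Ea_N]$ nearest to $-\omega$ lies in $[r/2,r]$. The values $Ea_j$ just to its left have $j\asymp k$ and spacing $\asymp1/\hat t$, and we take these. It follows that $1\ge\sum\mu_j^2\gtrsim\hat t^{\,2}/(1+\hat t\Gamma)$, so $\Gamma\gtrsim\hat t$. In particular Eq.~\eqref{eq:mu} holds.

\emph{Step 3: upper bound on $\Gamma$.} For a large constant $K$,
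\begin{align*}
\sum_{j>Kk}\mu_j^2\lesssim K^{-\alpha}w_kh_k/E^2\lesssim K^{-\alpha},
\end{align*}
so this sum is below $1/2$. Among $j\le Kk$, the indices with $|Ea_j+\omega|\ge r/2$ contribute $O(k/r^2)=O(\hat t/\Gamma)$ to $\sum\mu_j^2$. For the other indices the values $Ea_j$ have spacing $\gtrsim1/\hat t$, so they contribute $O(\hat t/\Gamma+\Gamma^{-2})$. Hence $\Gamma\lesssim\hat t$.

By Eq.~\eqref{eq:res}, $\gtrsim\Gamma^2$ indices $j\asymp k$ now have $\mu_j\gtrsim1/\Gamma$. This gives $\Gamma^2\sum\mu_j^4\gtrsim1$ and $\bar a\gtrsim a_k$. Finally $\sum_{j>Kk}a_j\mu_j^2$ is empty or $O(h_k/E^2)=O(a_k)$, so $\bar a\lesssim a_k$.
\end{proof}

\section{Dimension-free local law}\label{app:local}

This appendix and the next use only Eq.~\eqref{eq:mu}, the bound $\Gamma^2\sum\mu_j^4\gtrsim1$, and $\Gamma\to\infty$. No relation between $N$ and $\Gamma$ is assumed. We write $Z\prec a$ if $\|Z\|_p\le C_{p,\epsilon}\Gamma^\epsilon a$ for all $p<\infty$ and $\epsilon>0$, uniformly in indices and spectral parameters. Such bounds can be multiplied, and summed over any number of indices. For diagonal $C$ define
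\begin{align}
L=\Gamma(W-EA),\qquad g(z)=(L-z)^{-1},\qquad q_C(z)=\sum_jC_{jj}\big(g_{jj}(z)-m_j/\Gamma\big).
\end{align}

\begin{lemma}\label{lem:local}
Fix $\delta>0$ and $0<\epsilon<1/2$. For $|z|\le\Gamma$ and $|\Im z|\ge\delta$,
\begin{align}\label{eq:local}
g_{ij}-\delta_{ij}m_j/\Gamma\prec\mu_i\mu_j,\qquad|g\,\mathbf e_j|\prec\mu_j .
\end{align}
If also $\Im z\ge\Gamma^\epsilon$, then $q_C\prec\Gamma^{-\epsilon/8}\|C\|$. The same bounds hold if one entry $\xi_{ij}=\xi_{ji}$ is multiplied by a number in $[0,1]$.
\end{lemma}

\begin{proof}
Let $G=(W-EA-\zeta)^{-1}$ with $\eta=\Im\zeta\ge1/\Gamma$. Put
\begin{align*}
\hat\omega=\zeta+\Tr G,\qquad y=\Im\hat\omega\ge\eta,\qquad\hat m_j=-(Ea_j+\hat\omega)^{-1}.
\end{align*}
A superscript $(j)$ refers to the minor without site $j$. We use the standard facts $|\Tr G-\Tr G^{(j)}|\le1/\eta$ and $|G\mathbf e_j|^2=\Im G_{jj}/\eta$.

\emph{Step 1: stability.} Suppose that $|\Tr G-\sum\hat m_j|\le\varepsilon y$ with $\varepsilon$ small. Taking imaginary parts gives $\sum|\hat m_j|^2\le1+\varepsilon$. Moreover,
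\begin{align*}
(\hat\omega-\omega)\Big(1-\sum_jm_j\hat m_j\Big)&=\zeta+O(\varepsilon y),\\
2\Re\Big(1-\sum_jm_j\hat m_j\Big)&\ge\sum_j|m_j-\overline{\hat m_j}|^2-\varepsilon\ge\Gamma^2\sum_j\mu_j^4-\varepsilon\gtrsim1 .
\end{align*}
Since $y\le\Gamma+|\hat\omega-\omega|$, we obtain $|\hat\omega-\omega|\lesssim|\zeta|+\varepsilon\Gamma$.

\emph{Step 2: the approximate equation.} Let $\rho\le\Gamma^{-\epsilon/4}$ and $\Omega=\{y\eta\ge\rho^{-2}\}$. We show that on $\Omega$, outside an event of probability $O(\rho^D)$ for every $D$,
\begin{align}\label{eq:weak}
|\hat\omega-\omega|\lesssim|\zeta|+\rho^{1/2}\Gamma .
\end{align}
Schur's formula reads $1/G_{jj}=1/\hat m_j+e_j$, with $e_j=\xi_{jj}+\Tr G-\mathbf x^TG^{(j)}\mathbf x$ and $\mathbf x$ the $j$th column of $W$ without its diagonal entry. The moment bounds for quadratic forms give
\begin{align}\label{eq:ej}
|e_j|\lesssim Z_j\big(1/\eta+\sqrt{y/\eta}\big),
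\end{align}
where $Z_j\ge1$ has bounded moments of all orders, conditionally on the minor. Rescaling one entry changes the mean of the quadratic form by at most $\|G^{(j)}\|_\HS$, so Eq.~\eqref{eq:ej} still holds in that case.

Iterate $G_{jj}=\hat m_j-\hat m_je_jG_{jj}$ a fixed number $n$ of times, using $|\hat m_j|\le1/y$ and, in the remainder, $|G_{jj}|\le1/\eta$. On $\Omega$ this gives
\begin{align*}
|G_{jj}-\hat m_j|\lesssim Z_j^n|\hat m_j|^2\,y\,(\rho+\rho^{n-2}\eta^{-2})\lesssim Z_j^n|\hat m_j|^2\,y\rho
\end{align*}
for $n$ large. Let $p_j=|\hat m_j|^2/\sum_i|\hat m_i|^2$, and let $p_j'$ be the same weight computed from $\hat\omega^{(j)}=\zeta+\Tr G^{(j)}$. The event $\Omega_j=\{\eta\,\Im\hat\omega^{(j)}\ge2\}$ contains $\Omega$, depends only on the minor, and implies $p_j\asymp p_j'$. Hence $\E\mathbf 1_\Omega p_jZ_j^u\lesssim\E\mathbf 1_{\Omega_j}p_j'\lesssim\E p_j$ for every $u$. By Jensen's inequality, $\mathbf 1_\Omega\sum_jp_jZ_j^n$ has bounded moments of all orders.

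Outside an event of probability $O(\rho^D)$ we thus have $|\Tr G-\sum\hat m_j|\le\frac12\rho^{1/2}y\sum|\hat m_j|^2$ on $\Omega$. Taking imaginary parts gives $\sum|\hat m_j|^2\le2$. Step 1 now gives Eq.~\eqref{eq:weak}.

\emph{Step 3: induction on scales.} Take $\rho=\Gamma^{-\epsilon/4}$ and $|\Re\zeta|\le1$. At $\eta=\Gamma^{1/2}$ the event $\Omega$ is certain. For $\eta\le\Gamma^{1/2}$, Eq.~\eqref{eq:weak} implies $y\ge\Gamma/2$. Since $y/\eta$ decreases in $\eta$, this implies $\Omega$ at every scale in $[\rho\eta,\eta]$ that is at least $\eta_1:=\Gamma^{-1+\epsilon}$. After boundedly many steps we obtain, for each $\eta\in[\eta_1,1]$, that $|\hat\omega-\omega|\lesssim\Gamma^{1-\epsilon/8}$ with probability $1-O(\Gamma^{-D})$.

To control the exceptional event, apply Step 2 at $\zeta=\ii T$ with $T\ge\Gamma$ and $\rho=1/T$. With probability $1-O(T^{-D})$ we have $|\hat\omega(\ii T)-\omega|\lesssim T$, and so $\|G(\ii T)\|_\HS\lesssim1$. The resolvent identity then gives $|\hat\omega(\zeta)-\omega|\lesssim T^3$ at the original $\zeta$. Thus $\|\hat\omega-\omega\|_p\lesssim\Gamma^3$ for all $p$, and therefore $\hat\omega-\omega\prec\Gamma^{1-\epsilon/8}$.

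\emph{Step 4: entries.} For $\eta\in[\eta_1,1]$, Step 3 and Eq.~\eqref{eq:ej} give $1/G_{jj}-1/m_j\prec\Gamma^{1-\epsilon/8}$. The iteration of Step 2, now around $m_j$, gives $G_{jj}-m_j\prec\mu_j^2\Gamma^{1-\epsilon/8}$. Since $g(z)=G(z/\Gamma)/\Gamma$, this proves the bound on $q_C$.

The same argument applies to $G^{(i)}_{jj}$. Hence $|G\mathbf e_j|$ and $|G^{(i)}\mathbf e_j|$ are $\prec\mu_j\sqrt{\Gamma/\eta}\le\mu_j\Gamma$. With $\mathbf x$ the $i$th column, $G_{ij}=-G_{ii}\,\mathbf x^TG^{(i)}\mathbf e_j\prec\mu_i\mu_j\Gamma$.

For $\delta/\Gamma\le\eta\le\eta_1$, compare with $G_1=G(\Re\zeta+\ii\eta_1)$:
\begin{align*}
|G\mathbf e_j|\le(\eta_1/\eta)|G_1\mathbf e_j|,\qquad|(G-G_1)_{ij}|\le\eta_1|G\mathbf e_i|\,|G_1\mathbf e_j| .
\end{align*}
This loses at most a factor $O(\Gamma^{2\epsilon})$. As $\epsilon$ is arbitrary, Eq.~\eqref{eq:local} follows for $\Im z>0$. For $\Im z<0$, conjugate and use $m_j-\overline{m_j}=2\ii\Gamma\mu_j^2$.
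\end{proof}

\section{Derivation of the loop equations}\label{app:loop}

Throughout, $C$ and $C_l$ are deterministic diagonal matrices of bounded norm. Put $U=\diag(\Gamma m_j)$ and $\kappa=\langle U\rangle$. Then $\|U\|\le1$ and $\Im\kappa=\Gamma^2\sum\mu_j^4\gtrsim1$. From $m_j^2=\mu_j^2(1+2\ii\Gamma m_j)$ and the definition of $g$ we get
\begin{align}
\Tr CUg&=\langle C\rangle+2\ii\langle CU\rangle+q_{CU},\label{eq:CU}\\
g&=\Gamma^{-2}U(1+zg)-\Gamma^{-1}UWg-\Gamma^{-1}\omega\,Ug .\label{eq:id}
\end{align}
Note also that $q_1=\Tr g-\omega/\Gamma$.

\subsection{Integration by parts}

Let all spectral parameters be as in Lemma~\ref{lem:local}, and write $g_l=g(z_l)$. Let $f$ be a finite product of factors $q_{C_l}(z_l)+\text{const}$, with bounded constants. Let $f^{(l)}$ be the product without the $l$th factor. We claim that
\begin{align}\label{eq:SD1}
\E\big[\big(q_C-q_1\Tr CUg-\Tr CUg^2\big)f\big]=2\sum_l\E\big[\Tr(gCUg_lC_lg_l)f^{(l)}\big]+O(\Gamma^{-1/2}),
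\end{align}
and that, with $T=gCg_1CU$,
\begin{align}\label{eq:SD2}
\E\Tr Cg_1Cg=\E\big[q_1\Tr T+\Tr gT+\Tr(g_1Cgg_1CU)+\Tr(gCg_1)\Tr(g_1CU)\big]+O(\Gamma^{-1/2}).
\end{align}
Take the trace of Eq.~\eqref{eq:id} against $C$ or against $Cg_1C$. The terms with a factor $\Gamma^{-2}$ are $\prec\Gamma^{-1}$, apart from the centering in $q_C$. It remains to compute $\Gamma^{-1}\sum_{ij}\E\,\xi_{ij}T_{ji}f$, where $T=gCU$ in the first case and $f=1$ in the second.

For Gaussian entries, integration by parts gives both formulas. Indeed, the derivative of $g$ in a direction $V$ is $-\Gamma gVg$, and a Gaussian matrix $V$ with our variances satisfies
\begin{align*}
\E\,VPV=\Tr P+P^T,\qquad\E\Tr(VP)\Tr(VQ)=\Tr P(Q+Q^T).
\end{align*}
For general entries, Taylor's formula gives
\begin{align*}
\E\,\xi\phi(\xi)=\E\xi^2\,\E\phi'(\xi)+O\Big(\sup_{0\le u\le1}\E(1+|\xi|^3)|\phi''(u\xi)|\Big).
\end{align*}
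Lemma~\ref{lem:local} allows the rescaling by $u$. It is therefore enough to show $\partial^2(T_{ji}f)\prec\mu_i^2\mu_j^2$, where $\partial=\partial/\partial\xi_{ij}$, since the total error is then $\prec\Gamma^{-1}$.

For $i\ne j$ we have $\partial g=-\Gamma g(\mathbf e_i\mathbf e_j^T+\mathbf e_j\mathbf e_i^T)g$. Equations~\eqref{eq:mu} and~\eqref{eq:local} give $\Gamma g_{jj}\prec\mu_j$, and then $|\partial g\,\mathbf e_j|\prec\mu_i\mu_j$ and $|\partial^2g\,\mathbf e_j|\prec\mu_i\mu_j^2$. For both $S=g_{ji}$ and $S=(gCg_1)_{ji}$ we find
\begin{align*}
S\prec\mu_i\mu_j,\qquad\partial S\prec\mu_i\mu_j/\Gamma,\qquad\partial^2S\prec\mu_i^2\mu_j^2 .
\end{align*}
Since $\partial q_C=-2\Gamma(gCg)_{ij}$, we also have $f\prec1$, $\partial f\prec\Gamma\mu_i\mu_j$ and $\partial^2f\prec\mu_i\mu_j$. The product rule gives the required bound. For $i=j$ we have $T_{jj}\prec\mu_j^2$, and each derivative of $T_{jj}$ or $f$ gains a factor $\mu_j$.

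\subsection{Weak quantum unique ergodicity}

\begin{lemma}\label{lem:que}
Let $\Gamma^{1/100}\le\ell\le\Gamma^{1/10}$, and let $\Pi$ be the spectral projection of $L$ on $[-\ell,\ell]$. Then $\|q_C(\ii\ell)\|_2\lesssim\|C\|/\ell$. If $\langle C\rangle=0$, then
\begin{align*}
\E\|\Pi C\Pi\|_\HS^2\lesssim\|C\|^2/\ell .
\end{align*}
\end{lemma}

\begin{proof}
Let $\|C\|\le1$ and $\Im z\asymp|z|\asymp\ell$. By Lemma~\ref{lem:local}, outside an event of probability $O(\Gamma^{-D})$, every $q$ below is $o(1)$ and $\|g\|_\HS^2\lesssim1/\ell$. That event contributes negligibly, since all quantities are $\prec1$.

Take $f=\overline{q_C}$, which equals $q_{\overline C}(\bar z)$ up to a bounded constant. Equations~\eqref{eq:CU} and~\eqref{eq:SD1} give
\begin{align*}
\|q_C\|_2^2=\E\big[q_1\big(\langle C\rangle+2\ii\langle CU\rangle+q_{CU}\big)\overline{q_C}\big]+O\big(\ell^{-1}\|q_C\|_2+\ell^{-2}\big).
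\end{align*}
For $C=1$ this yields $\|q_1\|_2\lesssim1/\ell$, because $|\kappa|\gtrsim1$. It then yields $\|q_C\|_2\lesssim1/\ell$ for all $C$. Cauchy's estimate gives $\|q_C'\|_2\lesssim\ell^{-2}$, where $q_C'=\Tr Cg^2$.

Next take $f=1$ in Eq.~\eqref{eq:SD1}. It gives $\E q_C=(\langle C\rangle+2\ii\langle CU\rangle)\E q_1+O(\ell^{-2})$. Starting again with $C=1$, we obtain $\E q_C=O(\ell^{-2})$, and hence $\E q_C'=O(\ell^{-3})$.

Now let $\langle C\rangle=0$. We may assume that $C$ is real. Put $z=\ii\ell$ and
\begin{align*}
\Xi=\|gCg\|_\HS=\|\bar gCg\|_\HS .
\end{align*}
We use Eq.~\eqref{eq:SD2} with $g_1=g$ and with $g_1=\bar g$. Its last product equals $q_C'\,(2\ii\langle CU\rangle+q_{CU})$ in the first case and $\ell^{-1}(\Im q_C)\,\overline{q_{C\overline U}}$ in the second. Both have expectation $O(\ell^{-3})$.

Subtract the two equations, using $g-\bar g=2\ii\ell g\bar g$. The real part of the left side is $-2\ell^2\E\Xi^2$. The difference of the two matrices $T$ has trace norm at most $2\ell\,\Xi\|g\|_\HS$. Also $|\Tr(g_1Cgg_1CU)|\le\Xi\|g\|_\HS$ and $\|g\|\le1/\ell$. Therefore
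\begin{align*}
\ell^2\|\Xi\|_2^2\lesssim\ell^{-1/2}\big(\ell\|q_1\|_2+1\big)\|\Xi\|_2+\ell^{-3},
\end{align*}
so $\|\Xi\|_2^2\lesssim\ell^{-5}$. Finally $\|\Pi C\Pi\|_\HS\le2\ell^2\Xi$.
\end{proof}

\subsection{Closure of the equations}

From now on $\ell=\Gamma^{1/10}$ and $\ell_0=\Gamma^{1/100}$. Put $s(z)=q_1(z)+\ii=\Tr g(z)-\Re\omega/\Gamma$.

\begin{proposition}\label{prop:loop}
For $|z_l|\le\ell_0$ and $|\Im z_l|\ge\delta$ we have $s(z_l)\prec1$ and $\E\,\mathcal P[s]=O(\Gamma^{-c})$, with $c=c(p)>0$. In particular, the eigenvalue process of $L$ converges to $\Sine$.
\end{proposition}

\begin{proof}
Take $C=U-\kappa$, so that $\langle C\rangle=0$. Let $\phi(x)$ be one of
\begin{align*}
(x-z_0)^{-1}-(x-\ii\ell_0)^{-1},\qquad(x-z_0)^{-2},\qquad(x-z_0)^{-1}(x-z_l)^{-2}.
\end{align*}
Then $\|\phi(L)\|_\HS\prec1$, and $|\phi(x)|\lesssim\ell_0/x^2$ for $|x|>\ell$. Splitting the spectrum at $\pm\ell$ gives
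\begin{align*}
|\Tr C\phi(L)|\lesssim\|\Pi C\Pi\|_\HS\,\|\phi(L)\|_\HS+\ell_0\|g(\ii\ell)\|_\HS^2 .
\end{align*}
The last term is $\prec\ell_0/\ell$. Apply Lemma~\ref{lem:que} at the scales $\ell$ and $\ell_0$. It shows that $q_C(z_0)$, $\Tr Cg_0^2$ and $\Tr Cg_0g_l^2$ have $L^1$ norms $O(\Gamma^{-c})$. They are also $\prec1$. By interpolation, their $L^2$ norms are $O(\Gamma^{-c'})$.

Use Eq.~\eqref{eq:SD1} with identity test matrices and $f=\prod_{l\ge1}s(z_l)$. It reads
\begin{align*}
\E\big[\big(q_1(2\ii\kappa+q_U)+\Tr Ug_0^2\big)f\big]+2\sum_l\E\big[\Tr(Ug_0g_l^2)f^{(l)}\big]=O(\Gamma^{-1/2}).
\end{align*}
By the preceding bounds we may replace $U$ by $\kappa$, and then divide by $\kappa$. Since
\begin{align*}
q_1(q_1+2\ii)=s^2+1,\qquad\Tr g_0g_l^2=\partial_{z_l}\frac{s(z_0)-s(z_l)}{z_0-z_l},
\end{align*}
the left side becomes $\E\,\mathcal P[s]$. The loop criterion gives the last assertion.
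\end{proof}

\section{Strong coupling}\label{app:transfer}

\subsection{Integrating out the small variances}

The eigenvalues of $X_N$ near $E$ correspond to the zeros of $x\mapsto\det(L-xA/\bar a)$. The matrix $A/\bar a$ is too large for Lemma~\ref{lem:que}, so we first integrate out its large entries. Let $k,h_k$ be as in Lemma~\ref{lem:fp}. For large $K$ put $n=\min(N,\lfloor Kk\rfloor)$, and define
\begin{align*}
\vartheta=K^{-\alpha/2}+(nw_n/h_k)^{1/2}\quad\text{if }n<N,\qquad\vartheta=0\quad\text{if }n=N .
\end{align*}

\begin{lemma}\label{lem:transfer}
Let $\vartheta$ be small, $x_0\ge1$ and $x_0K^\alpha\le\ell^{1/8}$. There is $\varepsilon\lesssim x_0\sqrt\vartheta+\ell^{-1/8}$ such that, outside an event of probability $O(\sqrt\vartheta+\ell^{-1/2})$, for all $|x|\le x_0$,
\begin{align*}
n_+(L-x-\varepsilon)\le\#\{i:\pi\varrho(\lambda_i-E)>x\}\le n_+(L-x+\varepsilon).
\end{align*}
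\end{lemma}

\begin{proof}
Split the sites into $I=[1,n]$ and $J=(n,N]$. If $J$ is empty, take $B=\widetilde B=A$ below. Otherwise let $X_J$ be the $J$-block of $X_N$, and put
\begin{align*}
h=\sum_{j\in J}w_j,\qquad Y=A_J^{-1/2}W_{JI},\qquad B=(A_I+h/E^2)\oplus0 .
\end{align*}
By Lemma~\ref{lem:fp}, $h\le h_k\asymp E^2\bar a$ and $\|B\|\lesssim K^\alpha\bar a$. For $j\in J$ we have $\mu_j^2=(Ea_j)^{-2}(1+O(K^{-\alpha}))$, and $\sum_J\mu_j^2\lesssim K^{-\alpha}$. Hence $\langle B\rangle=\bar a(1+O(K^{-\alpha}))$.

We use two standard inequalities~\cite[Theorems 8.7.1 and 6.2.1]{Vershynin}. Chevet's inequality states that
\begin{align*}
\E\|PZQ\|\lesssim\|P\|\|Q\|_\HS+\|P\|_\HS\|Q\|
\end{align*}
when $Z$ has independent centered sub-Gaussian entries. The Hanson--Wright inequality states that
\begin{align*}
\mathbb P\big(|\mathbf x^TP\mathbf x-\Tr P|>u\big)\le2\exp\big[-c\min(u^2/\|P\|_\HS^2,\,u/\|P\|)\big]
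\end{align*}
when $\mathbf x$ has such entries, of unit variance. Apply the first to the two triangular parts of $W_{JJ}$. Apply the second to $\mathbf x=W_{JI}v$, with $v$ in a $1/4$-net of the unit sphere. This gives
\begin{align*}
\E\|X_J\|\lesssim\sqrt{w_nh}\lesssim\vartheta E,\qquad
\E\|Y^TY-h\|\lesssim\sqrt{nw_nh}+nw_n\lesssim\vartheta h_k .
\end{align*}
Outside an event of probability $O(\sqrt\vartheta)$, these norms are at most $\sqrt\vartheta E$ and $\sqrt\vartheta h_k$.

Let $E'=E+x/(\Gamma\bar a)$. Since $\Gamma E\bar a\asymp k\gtrsim\Gamma^2$, we have $E'=E(1+O(1/\Gamma))$. The $J$-block of $W-E'A$ is negative definite, and its Schur complement is
\begin{align*}
S(E')&=W_{II}-E'A_I+Y^T(E'-X_J)^{-1}Y=S(E)-(E'-E)\widetilde B,\\
\widetilde B&=A_I+Y^T(E'-X_J)^{-1}(E-X_J)^{-1}Y .
\end{align*}
Extend $\widetilde B$ by zero on $J$. Then $\|\widetilde B-B\|\lesssim(\sqrt\vartheta+1/\Gamma)\bar a$. Moreover $\Gamma S(E')$ is also the Schur complement of $L-x\widetilde B/\bar a$. Hence
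\begin{align*}
n_+(W-E'A)=n_+(L-x-Z),\qquad Z=x(\widetilde B/\bar a-1).
\end{align*}

Apply Lemma~\ref{lem:que} to $C=(B-\langle B\rangle)/\bar a$. Outside an event of probability $O(\ell^{-1/2})$ we have $\|\Pi C\Pi\|\le K^\alpha\ell^{-1/4}$. Then $\|\Pi Z\Pi\|\lesssim x_0\sqrt\vartheta+\ell^{-1/8}$ and $\|Z\|\lesssim\ell^{1/8}$. Cauchy--Schwarz on the off-diagonal blocks gives
\begin{align*}
\pm Z\le\big(\|\Pi Z\Pi\|+\ell^{-1/2}\big)\Pi+O(\ell^{3/4})(1-\Pi).
\end{align*}
The right side commutes with $L$, and on the range of $1-\Pi$ it cannot change the sign of $L-x$. The lemma follows from the monotonicity of $n_+$ and Eq.~\eqref{eq:inertia}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sine}}

Passing to a subsequence, we may assume that $N/k$ is bounded or tends to infinity. In the first case a fixed $K$ gives $n=N$ and $\vartheta=0$. In the second case, for fixed $K$, the ratio $nw_n/h_k$ tends to zero if $\alpha\le1$ and is $O(K^{1-\alpha})$ if $\alpha>1$. So $\vartheta\to0$ when $N\to\infty$ and then $K\to\infty$. By Lemma~\ref{lem:transfer}, in a bounded window the points $\pi\varrho(\lambda_i-E)$ lie within $\varepsilon$ of the eigenvalues of $L$ with the same labels. Proposition~\ref{prop:loop} gives the convergence to $\Sine$.

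Now let $\psi$ be a unit eigenvector whose eigenvalue $E'$ lies in the window, and put $v=A^{-1/2}\psi$. Then $S(E')v_I=0$ and $\psi_J=(E'-X_J)^{-1}Yv_I$. Thus $v_I$ extends to a null vector $v'$ of $L-x\widetilde B/\bar a$.

For fixed $K$ and $x_0$ we have $|(L-\ii)v'|=O(|v'|)$. Hence $|(1-\Pi)v'|=o(|v'|)$ and $|v'_j|=O(|g(\ii)\mathbf e_j|\,|v'|)$. Since $\sum_j|g(\ii)\mathbf e_j|^4\prec\Gamma^{-2}$, we get $\max_j|v'_j|=o(|v'|)$ in probability. The estimates in the proof of Lemma~\ref{lem:transfer} give
\begin{align*}
1=|\psi|^2=v'^TBv'+O\big((\sqrt\vartheta+1/\Gamma)\bar a|v'|^2\big)=\bar a|v'|^2\big(1+O(\sqrt\vartheta)+o(1)\big).
\end{align*}
For $j\in I$ it follows that $\psi(j)^2\le a_n|v'_j|^2=o(1)$, uniformly in $j$.

On $J$ we have $\psi_J=Yv_I/E'+O(\sqrt\vartheta)$ in norm. By Hanson--Wright, the squared norm of row $j$ of $Y$ exceeds a large multiple of $nw_n$ with probability at most $2\exp(-n(j/n)^\alpha)$. These probabilities sum to $o(1)$. Since $nw_n\le\vartheta^2h_k$, we obtain $\max_{j\in J}|\psi(j)|\lesssim\sqrt\vartheta$. Letting $K\to\infty$ completes the proof. \qed

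\section{Large-$N$ limit for $\alpha>1$}\label{app:as}

\subsection{The unfolding map}

Write $E=u^{1/2-\alpha}$, and let $u\to\infty$ and $N/u\to\infty$. Lemma~\ref{lem:fp} gives $k\asymp u$ and $|\omega|\asymp\Gamma\asymp\sqrt u$. By Eq.~\eqref{eq:fp}, every limit point $\omega_0$ of $\omega/\sqrt u$ satisfies
\begin{align*}
\omega_0=-\int_0^\infty\frac{dx}{x^\alpha+\omega_0}=-c_\alpha\,\omega_0^{1/\alpha-1},\qquad c_\alpha=\frac{\pi/\alpha}{\sin(\pi/\alpha)} .
\end{align*}
The only solution in the upper half-plane is $\omega_0=c_\alpha^{\alpha/(2\alpha-1)}e^{\ii\pi\alpha/(2\alpha-1)}$. Also $\omega=\sum_j\mu_j^2/\overline{m_j}=-E\bar a-\overline\omega$. Therefore
\begin{align}\label{eq:unfold}
\varrho=-\frac{\Im(\omega^2)}{\pi E}\sim|\mathcal N'(E)| .
\end{align}

\subsection{Proof of Theorem~\ref{thm:as}}

Divide the unfolded axis into blocks, with $y_1=1$ and $y_{b+1}=y_b+y_b^\sigma$. For block $b$ take $E=\mathcal N^{-1}(y_b)$ and $N=\lceil y_b^D\rceil$. Denote the resulting $L,s$ by $L_b,s_b$; here $\Gamma\asymp\sqrt{y_b}$. Finitely many blocks may be ignored.

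We have $\E\|X_\infty-X_N\|_\HS^2\lesssim N^{1-\alpha}$. For a large constant $D$, this gives $\varrho\|X_\infty-X_N\|\le1/y_b$ with probability $1-O(1/y_b)$. In Lemma~\ref{lem:transfer} take $K^\alpha=\ell^{1/16}$, so that $\vartheta$ is at most a negative power of $y_b$. Take $x_0=10y_b^\sigma$, with $\sigma>0$ so small that
\begin{align*}
x_0\le\min(\ell^{1/16},\ \ell_0/2,\ \vartheta^{-1/4}).
\end{align*}
Then, outside an event of probability $O(y_b^{-c})$, the points $\pi\varrho(\lambda_i-E)$ of $X_\infty$ and the eigenvalues of $L_b$ agree up to $O(y_b^{-c})$ in $[-x_0/2,x_0/2]$. Call the block bad if this fails.

By Eq.~\eqref{eq:unfold}, the map $y\mapsto\pi\varrho(\mathcal N^{-1}(y)-E)$ has derivative $-\pi(1+o(1))$ on and near the block. Let $J_b$ be the image of the block. Fix $p$ and a compact set of non-real arguments. Write $\mathcal P_x=\mathcal P[s_b(x+\cdot)]$, and let $\mathcal A_b$ be the average of $\mathcal P_x$ over $x\in J_b$.

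By Cauchy's formula, $\overline{\mathcal P_{x'}}$ is a combination of contour integrals of products of values of $s_b$ near $x'$. Apply Proposition~\ref{prop:loop} with these values as additional factors. For large $|x-x'|$, the additional difference quotients are $\prec|x-x'|^{-1}$. Hence, for every $\epsilon>0$,
\begin{align*}
\big|\E\,\mathcal P_x\overline{\mathcal P_{x'}}\big|\lesssim\Gamma^{-c}+\frac{\Gamma^\epsilon}{1+|x-x'|}.
\end{align*}
Averaging over $x,x'$ gives $\E|\mathcal A_b|^2\lesssim y_b^{-c'}$. The function $\mathcal A_b$ is holomorphic in $z_0,\dots,z_p$, so its supremum on a compact set is bounded by its integral over a slightly larger one.

Let $e_b$ be this supremum plus the indicator that block $b$ is bad. Then $\E e_b\lesssim y_b^{-c''}$, so $\sum_by_b^{\sigma-1}e_b<\infty$ almost surely. Kronecker's lemma gives
\begin{align*}
\frac1T\sum_{y_b\le T}y_b^\sigma\,e_b\to0\quad\text{almost surely.}
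\end{align*}
This holds simultaneously for all $p$ and for a sequence of compact sets exhausting the non-real arguments.

Fix a realization with this property. Choose a block with $y_b\le T$, with probability proportional to $y_b^\sigma$, and then choose $x$ uniformly in $J_b$. The random function $s_b(x+\cdot)$ satisfies the loop criterion as $T\to\infty$. So the spectrum of $L_b-x$ converges to $\Sine$. The chosen block is bad with vanishing probability.

The point $y$ corresponding to $(b,x)$ is asymptotically uniform on $[0,T]$ in total variation. On a good block, the eigenvalues of $L_b-x$ in a bounded window equal $-\pi(\mathcal N(\lambda_i)-y)+o(1)$. Since $\Sine$ is invariant under reflection, the theorem follows. \qed

\end{document}
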